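# The Exact Bandwidth Cost of Causality in Hard Latency Constrained Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended reality (XR) and similar services send large frames in unpredictable bursts, and a frame is useless unless all of it arrives on time. Zhang, Liu and Wang schedule such traffic with a reinforcement learning (RL) agent that sets the weights of a weighted sum-rate (WSR) solver, and they prove convergence to KKT points. This leaves open how well any scheduler, learned or not, can perform. We determine exactly how much more bandwidth a causal scheduler needs, in the worst case, to deliver all frames whenever a clairvoyant scheduler can. For every set of deadlines, the factor $s^*$ is the value of a small linear program. It is 2 for a common deadline, and each doubling of the deadline spread adds exactly 1 in the worst case. For $s>s^*$ and long frames, an explicit weight rule loses essentially at most $s/(s-s^*)$ times as much as the clairvoyant scheduler, under arbitrary traffic and unknown fast fading. For $s<s^*$, every causal scheduler fails on some multi-user MIMO system with regularized zero-forcing, even if it knows all statistics.

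## I. Introduction

### A. Background

An XR frame occupies many time slots and has a hard deadline. When frames arrive in bursts, a base station must decide whom to serve without knowing which users will compete for the channel next.

Zhang, Liu and Wang [1] study this problem for the multi-user MIMO (MU-MIMO) downlink. Their objective is the hard-latency constrained effective throughput (HLC-ET), which counts only frames completed on time. Their agent chooses priority weights, and a WSR solver does the rest. They prove convergence to a KKT point, which does not bound the number of lost frames.

Without deadlines, a simple weight rule supports every load in the interior of the capacity region, with no knowledge of statistics [2]. We ask for the corresponding statement under hard deadlines. How much capacity is lost by not knowing the future, and can weights alone attain the limit?

### B. Related Works

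*1) Non-RL methods.* Debt-based policies are optimal for synchronized unit packets on a shared channel [3]. For unit packets with Markov arrivals on a conflict graph, MaxWeight guarantees half of the optimal delivery ratios, and randomization improves on this [4]. For general convex rate regions with partial credit, a competitive ratio of about 3.6 is known [5]. Such fractional guarantees permit large losses even when the optimum loses nothing. Lyapunov schedulers for whole XR frames appear in [6], [7].

Resource augmentation is the usual way to obtain guarantees on all deadlines. Speed 2 suffices on identical machines [8]. Tradeoffs between speed and maximum delay are known for single machines [9], unrelated machines [10] and switches [11]. General rate regions are studied as *polytope scheduling* [12]. For total weighted flow time with $d$ constraints, [13] places the required speed between $\Omega(\sqrt{\log d})$ and $O(\log d)$. We know of no earlier exact threshold for meeting deadlines on general rate regions.

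*2) RL methods.* RL removes the need for a traffic model [1], [14]. The hybrid scheme of [1] also mixes in old policies and a domain-knowledge policy that uses queue lengths as weights. These works do not bound the loss relative to an optimal schedule.

### C. Contributions

- **An exact threshold.** We find the necessary and sufficient bandwidth factor for every finite set of deadlines and every factor by which the deadlines are relaxed (Theorem 1).
- **A weight rule that approaches it.** The rule needs no training and works with any physical layer. Its guarantee covers overload, non-stationary traffic, and correlated or drifting fading. It can also supervise a learned policy (Theorem 2).
- **A matching converse.** The lower bound holds for the physical layer of [1] and covers every causal scheduler, including an RL agent with unlimited training (Theorem 3). In contrast, no finite bandwidth factor suffices for queue-length weights (Proposition 1).

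Section II gives the model, and Section III states the threshold. Section IV presents the algorithm, which Section V analyzes. Section VI gives examples and limitations, and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. Downlink MU-MIMO Transmission

A base station serves $K$ users in slots $t=0,\dots,T-1$. The channel $H_t$ determines a compact set $\mathcal R_t\subset\mathbb R_+^K$ of rate vectors, in bits per slot, with $0\in\mathcal R_t$. For weights $w\ge0$, the WSR value is
$$V_t(w)=\max_{r\in\mathcal R_t}\langle w,r\rangle .$$
Time sharing gives the region $\mathcal C_t$ of all nonnegative vectors dominated by a point of the convex hull of $\mathcal R_t$.

Our algorithm allows arbitrary sets $\mathcal R_t$. Our converse uses regularized zero-forcing (RZF) with equal power, as in [1]. For a scheduled set $\mathcal B$, the precoders $v_i$ are the normalized columns of $H_{\mathcal B}^H(H_{\mathcal B}H_{\mathcal B}^H+\alpha I)^{-1}$, where $\alpha>0$ is fixed. With total power $P$ and unit noise, user $i\in\mathcal B$ receives
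$$r_i(\mathcal B)=B\log_2\Big(1+\frac{|h_iv_i|^2}{\sum_{j\in\mathcal B\setminus i}|h_iv_j|^2+|\mathcal B|/P}\Big).\tag{1}$$
Here $h_i$ is its channel row and $B$ is the number of channel uses per slot. A *bandwidth factor* $s$ multiplies all rates by $s$, with the SINRs unchanged.

### B. Traffic and Queue Dynamic Model

Frame $f$ belongs to user $i_f$, has size $L_f$, and arrives at the start of slot $a_f$. Each user receives at most one frame per slot. Each user has a fixed deadline from a finite set $\mathcal D$ of positive integers. We write $D_f$ for the deadline of user $i_f$, and $\Delta=D_{\max}/D_{\min}$ for the *deadline spread*.

A scheduler with *latency factor* $\beta>0$ may serve $f$ in the $\lceil\beta D_f\rceil$ slots starting at $a_f$. The main case is $\beta=1$. Each queue is first-come-first-served (FCFS), and an unfinished frame is dropped when its window closes. All windows, including those of the benchmark below, close by time $T$.

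### C. Hard-Latency Constrained Effective Throughput

Let $A$ be the total size of all frames. Let $\Lambda$ be the total original size of the dropped frames. The HLC-ET is $(A-\Lambda)/T$.

## III. Scheduling Framework and Problem Formulation

### A. Causal, Weight-Based and Clairvoyant Scheduling

A *causal scheduler* chooses $r(t)\in s\mathcal C_t$ from the arrivals and channels observed through slot $t$. It may randomize. A *weight rule* chooses only $w(t)$ and transmits the vector in $s\mathcal R_t$ returned by a WSR solver.

The *benchmark* has bandwidth factor 1 and latency factor 1. It knows all future arrivals and channels, may time-share, and may serve frames in any order. Its loss $\Lambda^*$ counts only the bits it leaves undelivered, so it receives partial credit. An optimal benchmark therefore loses no more than the optimal policy of the Markov decision problem in [1].

### B. Problem Formulation

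A system is *static* if $\mathcal R_t$ does not depend on $t$. Call $s$ **sufficient** for $(\mathcal D,\beta)$ if every static system with deadlines in an integer multiple of $\mathcal D$ has a causal scheduler, with factors $(s,\beta)$, that loses nothing whenever the benchmark can lose nothing. Allowing multiples of $\mathcal D$ makes the definition independent of the slot length.

Four users already show that $s=1$ is not sufficient. Place them on a path $1-2-3-4$, where neighbors cannot be served together. Take unit rates, deadline 2 and $\beta=1$. Users 2 and 3 receive unit frames in slot 0. One of them, say user 2, gets at most $s/2$ in that slot. Now user 1 receives a frame of size 2. The benchmark delivers everything, having served user 2 first. The causal scheduler needs $2s\ge3-s/2$, that is, $s\ge6/5$.

### C. The Bandwidth Threshold

Define
$$\omega(D,y)=\min\{\beta D,\ ((1+\beta)y-D)^+\}$$
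and
$$s^*=\min_{\mu\ge0}\ \sum_{y\in\mathcal D}(1+\beta)y\,\mu_y\quad\text{s.t.}\quad\sum_{y\in\mathcal D}\omega(D,y)\,\mu_y\ge1\quad\forall D\in\mathcal D.\tag{2}$$
The value $s^*$ does not change when $\mathcal D$ is rescaled.

**Theorem 1** *(Exact threshold).* A factor $s$ is sufficient for $(\mathcal D,\beta)$ if and only if $s\ge s^*$. Moreover, with $k=\lfloor\log_{1+\beta}\Delta\rfloor$,
$$s^*\le 1+k+\frac{\Delta}{\beta(1+\beta)^k}.\tag{3}$$
Equality holds if $\mathcal D$ contains $D_{\max}/(1+\beta)^j$ for $j=0,\dots,k$.

A common deadline thus gives $s^*=1+1/\beta$. For $\beta=1$, we have $s^*\le2+\log_2\Delta$, with equality for $\mathcal D=\{1,2,4,\dots,2^k\}$.

Appendix A proves the statements about (3). Sufficiency is proved in Section V-B, and necessity follows from Theorem 3.

## IV. The Proposed Paced-Weight Algorithm

### A. Pacing Profiles

The algorithm gives each frame a target rate that depends only on its size, age and deadline. Let $\mu$ solve (2). For a real age $u$, define
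$$g_D(u)=\frac{\sum_y\mu_y\,\mathbb 1\{(D-y)^+\le u<\beta\min(D,y)\}}{\sum_y\mu_y\,\omega(D,y)}.\tag{4}$$
The interval in the indicator has length $\omega(D,y)$. Hence $g_D$ integrates to 1 and is supported on $[0,\beta D)$. Put $\bar g_D(j)=\int_j^{j+1}g_D(u)\,du$. The *pace* of user $i$ is
$$p_i(t)=\sum_{f:\,i_f=i}L_f\,\bar g_{D_f}(t-a_f).\tag{5}$$
It is computed causally and does not depend on the service received.

For the deadlines $\{4,5,6,7\}$ used in [1] and $\beta=1$, optimal profiles are as follows.

| $D$ | $8\bar g_D(0),\ 8\bar g_D(1),\dots$ |
|---|---|
| 4 | 2, 2, 2, 2 |
| 5 | 1, 2, 2, 2, 1 |
| 6 | 1, 1, 2, 2, 1, 1 |
| 7 | 1, 1, 1, 2, 1, 1, 1 |

### B. Summary of the Algorithm

Each user has a debt $Z_i\in[0,\theta]$, which measures its lag behind the inflated pace $x_i(t)=\lambda p_i(t)$. Let $b$ bound the rate of any user in $s\mathcal R_t$, and let $[\cdot]_0^\theta$ denote clipping to $[0,\theta]$.

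> **Algorithm 1: Paced weights**
>
> **Input:** $\lambda,\theta,\eta,b$, a tolerance $\xi\ge0$, and optionally a causal learned policy. Set $Z(0)=0$.
>
> **For** $t=0,1,\dots$:
> 1. Set $w_i(t)=\exp(\eta(Z_i(t)-\theta))$.
> 2. Run the WSR solver with weights $w(t)$ to obtain $r^\circ$.
> 3. If the learned policy proposes $r\in s\mathcal R_t$ with $\langle w(t),r\rangle\ge\langle w(t),r^\circ\rangle-\xi$, transmit $r(t)=r$. Otherwise transmit $r(t)=r^\circ$.
> 4. Set $Z_i(t+1)=\big[Z_i(t)+\min\{x_i(t),b\}-r_i(t)\big]_0^\theta$.

Without a learned policy, take $\xi=0$. The algorithm is then a weight rule with one WSR call per slot. It uses no admission control and leaves the FCFS queues unchanged.

## V. Performance Analysis

### A. Key Assumptions on the Problem Structure and Algorithm Parameters

**Assumption 1** *(Problem structure).*

1. Every $r\in s\mathcal R_t$ satisfies $r_i\le b$ for all $i$, and every frame has size at least $mb$.
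2. The arrivals are independent of the channel process and are otherwise arbitrary.
3. There are an integer $W\ge1$ and a number $\kappa\ge1$ such that, for all $w\ge0$ and all slots with $|\tau-t|\le(1+\beta)D_{\max}+1$,
$$\mathbb E V_\tau(w)\le\kappa\,\mathbb E[V_t(w)\mid H_0,\dots,H_{t-W}]\quad\text{a.s.}$$
The conditioning is empty when $t<W$.
4. The solver returns a WSR of at least $\gamma sV_t(w)$, where $0<\gamma\le1$.

I.i.d. fading satisfies item 3 with $W=\kappa=1$. A stationary, irreducible, aperiodic finite-state Markov channel satisfies it for any $\kappa>1$ once $W$ is large enough. For independent slots with drifting laws, $W=1$, and $\kappa$ measures only the drift on the time scale of a deadline. The total drift over the horizon is unrestricted.

**Assumption 2** *(Parameters).* For some $\varepsilon>0$,
$$\lambda>1+\varepsilon,\qquad\theta=\varepsilon mb,\qquad\eta=\frac{\varepsilon}{2bW},\qquad s\ge\frac{\lambda e^{\varepsilon}\kappa}{\gamma}\,s^*.$$

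### B. Achievability

The first lemma shows that the causal pace is dominated by a moving sum of the benchmark's rates, including its future rates. The total weight of that sum is $s^*$.

**Lemma 1** *(Domination).* There are numbers $\Gamma(j)\ge0$, with $\sum_j\Gamma(j)=s^*$ and $\Gamma(j)=0$ for $|j|>(1+\beta)D_{\max}+1$, that have the following property. Suppose each frame $f$ is given $c_f(\tau)\ge0$ bits in the slots $\tau\in[a_f,a_f+D_f)$. Let $c(\tau)$ be the resulting user rate vector. Let $p'$ be the pace (5) for the sizes $L'_f=\sum_\tau c_f(\tau)$. Then, componentwise,
$$p'(t)\le\sum_\tau\Gamma(\tau-t)\,c(\tau).$$

**Lemma 2** *(FCFS losses).* Fix a user $i$. Suppose that $\lambda\ge1$, $\theta\ge0$ and $o_i(t)\ge0$ satisfy
$$\sum_{t\in I}r_i(t)\ge\sum_{t\in I}\big(\lambda p_i(t)-o_i(t)\big)-\theta\tag{6}$$
for every interval $I$ of slots. Then the user's dropped frames are covered by nonempty groups $F$ of frames, with disjoint intervals $I_F$, such that
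$$\sum_{t\in I_F}o_i(t)>(\lambda-1)L(F)-\theta,$$
where $L(F)$ is the total size of $F$.

Both lemmas are proved in Appendix B, and neither uses Assumptions 1 and 2.

They give sufficiency in Theorem 1. Suppose the benchmark delivers everything on a static region $\mathcal C$. Lemma 1 gives $p(t)\in s^*\mathcal C$, so a causal scheduler can transmit $r(t)=p(t)$. By Lemma 2 with $\lambda=1$ and $\theta=o_i=0$, no frame is dropped.

The next theorem removes time sharing and allows both fading and overload.

**Theorem 2** *(Loss guarantee of Algorithm 1).* Under Assumptions 1 and 2, for every horizon $T$, every benchmark schedule and every learned policy,
$$\mathbb E\Lambda\le\frac{\lambda\,\mathbb E\Lambda^*+T\big(Kb\,e^{-\varepsilon^2m/(2W)}+\xi\big)}{\lambda-1-\varepsilon}.\tag{7}$$

The proof is in Appendix C.

For example, take $\kappa=\gamma=1$, $\xi=0$ and any $s>s^*$, and put $\lambda=e^{-\varepsilon}s/s^*$. The factor multiplying $\mathbb E\Lambda^*$ tends to $s/(s-s^*)$ as $\varepsilon\to0$. For fixed $\varepsilon$, the remaining loss per slot is exponentially small in the frame length $m$. There is no learning period.

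The choice $\xi=Kb\,e^{-\eta\theta/2}$ keeps this term exponentially small. It also accepts every learned proposal while all debts are at most $\theta/2$.

### C. Converse

**Theorem 3** *(Converse for RZF).* Fix $\mathcal D$, $\beta$, $\alpha>0$ and $s<s^*$. There are a static RZF system (1), an integer $n_0$ and a number $\delta>0$ with the following property. For every integer $m\ge1$, there is a random arrival sequence with deadlines in $mn_0\mathcal D$ and a fixed total size $A$ such that:

1. Each frame has size at least $m/2$ times the peak user rate in (1).
2. The benchmark always delivers every frame, without time sharing.
3. Every causal scheduler with factors $(s,\beta)$ has $\mathbb E\Lambda\ge\delta A$, even if it knows the channel and the arrival law.

The proof is in Appendix D. Independent repetitions of the arrival sequence give the same lower bound on the long-run loss fraction. Since $\delta$ does not depend on $m$, the converse applies in the long-frame regime of Theorem 2.

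The domain-knowledge policy of [1] has no finite threshold at all.

**Proposition 1** *(Queue-length weights).* Let $\beta=1$. For every $s\ge1$, there is a static RZF system with $12\lceil s\rceil+1$ users and a common deadline on which the benchmark loses nothing, while queue-length weights with bandwidth factor $s$ lose a frame. This holds for arbitrarily long frames, and for both exact and greedy WSR maximization.

The proof is in Appendix E.

**Remark 1** *(Key difference from the related work).* Uniform pacing is the Average Rate rule [15], and schedulers were viewed as linear filters in [16]. Virtual queues that track a required frame rate appear in [6], and exponential weights in [17]. Averaging the offline solution is a standard step in stochastic allocation [18]. Our converse draws on hidden colorings from online graph coloring [19] and on an Erdős–Ko–Rado counting argument [20]. The new elements are the optimal profiles (4), the proof that no nonlinear or learned scheduler has a smaller threshold, and the whole-frame bound (7).

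## VI. Examples and Discussion

| Deadlines | $s^*$ for $\beta=1$ | $s^*$ for $\beta=2$ |
|---|---|---|
| One common deadline | $2$ | $3/2$ |
| $\{4,5,6,7\}$, as in [1] | $11/4$ | $15/8$ |
| $\{10,50\}$, as in [7] | $18/5$ | $27/10$ |

The first two rows follow from (3). For two deadlines with $\Delta\ge1+\beta$, program (2) has value $(1+1/\beta)(2-1/\Delta)$, which gives the last row.

These thresholds are worst-case values. The converse uses a very large number of users and antennas, high SNR at fixed $\alpha$, and arrivals that are correlated across users. A particular system may need much less bandwidth, and learning can exploit this.

Weight rules also need some condition on frame length. Take $\mathcal R=\{0,e_1,\dots,e_K\}$, with $K$ simultaneous frames of size $1/K$ and deadline 1. The benchmark delivers all of them. A weight rule delivers at most $\lceil\beta\rceil$, whatever its bandwidth. For frames lasting only a few slots, as in the simulations of [1], the additive term in (7) is not small.

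## VII. Conclusions

The worst-case bandwidth cost of causality under hard deadlines is exactly the value of program (2). For long frames, pacing and priority weights approach this limit without training, and they keep the loss proportional to the clairvoyant loss up to an exponentially small term. No learned scheduler has a smaller worst-case threshold. The exact thresholds for a fixed number of antennas, for dirty paper coding, and for independent arrivals remain open.

## Appendix A: The Linear Program

**Lemma 3.** The value $s^*$ is the maximum of $\sum_{D\in\mathcal D}\pi_D$ over all $\pi\ge0$ that satisfy
$$\sum_D\pi_D\min\{\beta D,(\ell-D)^+\}\le\ell\qquad\text{for all real }\ell\ge0.\tag{8}$$

*Proof.* The dual of (2) imposes (8) at the points $\ell=(1+\beta)y$ with $y\in\mathcal D$. The inequality also holds at $\ell=0$. The only concave kink of the $D$-th summand is at $(1+\beta)D$. The left side is therefore convex between consecutive points of this list, and constant after the last one. So the dual constraints imply (8) for all $\ell$, and strong duality finishes the proof. ∎

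*Proof of (3).* Rescale so that $D_{\min}=1$. For $0\le j\le k$, put $y_j=(1+\beta)^j$ and $\mu_j=1/((1+\beta)y_j)$. Also put $y_{k+1}=\Delta$ and $\mu_{k+1}=1/(\beta(1+\beta)y_k)$. Backward induction gives
$$\sum_{l>j}\mu_l=\frac1{\beta(1+\beta)y_j}\qquad(0\le j\le k).$$
Hence, for $D\in[y_j,y_{j+1}]$,
$$\sum_l\mu_l\,\omega(D,y_l)\ge\frac{(1+\beta)y_j-D}{(1+\beta)y_j}+\frac{D}{(1+\beta)y_j}=1.$$
Multiply by an optimal $\pi_D$, sum over $D$, and apply (8) at $\ell=(1+\beta)y_l$. This gives $s^*\le\sum_l(1+\beta)y_l\mu_l$, which is the right side of (3).

For equality, let $z=\Delta/(1+\beta)^k\in[1,1+\beta)$. Give weight 1 to each deadline $\Delta/(1+\beta)^j$, $0\le j\le k$, and an additional weight $z/\beta$ to deadline 1. We verify (8).

The quantity $\min\{\beta D,(\ell-D)^+\}$ is the length of $[0,\ell]\cap[D,(1+\beta)D]$. For the deadlines of weight 1, these intervals have disjoint interiors and lie in $[z,\infty)$. They contribute at most $(\ell-z)^+$.

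The additional weight contributes $(z/\beta)\min\{\beta,(\ell-1)^+\}$, which is at most $z$. If $\ell<z$, then $(\ell-1)^+/\beta\le\ell/(1+\beta)$, so this contribution is also at most $\ell$.

The total is at most $(\ell-z)^++\min\{z,\ell\}=\ell$. The weights sum to the right side of (3), so Lemma 3 gives equality. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Define
$$G(u)=\sum_y\mu_y\mathbb 1\{-\beta y\le u\le y\},\qquad\Gamma(j)=\int_0^1\!\!\int_0^1G(j+u'-u)\,du\,du'.$$
Then $\sum_j\Gamma(j)=\int G=s^*$, and $\Gamma$ has the stated support.

Let $0\le u'<D$. If $(D-y)^+\le u<\beta\min(D,y)$, then $-\beta y<u'-u<y$. The denominator in (4) is at least 1, so $g_D(u)\le G(u'-u)$ for every $u$.

Average this inequality over $u\in[t-a_f,t-a_f+1)$ and $u'\in[\tau-a_f,\tau-a_f+1)$. For every slot $\tau\in[a_f,a_f+D_f)$, we obtain
$$\bar g_{D_f}(t-a_f)\le\Gamma(\tau-t).$$
Multiply by $c_f(\tau)$, and sum over $\tau$ and over the frames of each user. ∎

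*Proof of Lemma 2.* Cut the time axis after every slot that ends with an empty queue, following service and drops. Consider a piece that contains a drop, and let $f$ be its last dropped frame. Let $F$ consist of the frames that arrive in this piece, up to and including $f$. Let $I_F$ run from the start of the piece through the last slot of $f$'s window.

Every frame dropped in the piece belongs to $F$. In every slot of $I_F$, the queue is still nonempty after service, so no rate is wasted. By FCFS, all service in $I_F$ goes to $F$. Since $f$ is unfinished, $\sum_{I_F}r_i<L(F)$.

All frames of the user have the same deadline, so the entire pace of $F$ lies in $I_F$. Thus $\sum_{I_F}p_i\ge L(F)$. Substituting both bounds into (6) proves the claim. ∎

## Appendix C: Proof of Theorem 2

Condition on the arrivals and on all private randomness. This does not change the law of the channel.

**Step 1: Losses are bounded by overflow.** Suppressing the indices $i$ and $t$, put
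$$\hat x=\min\{x,b\},\qquad z=Z+\hat x-r,\qquad o=(x-\hat x)+(z-\theta)^+.$$
We call $o$ the overflow. The next debt $Z_{\rm new}=[z]_0^\theta$ satisfies $Z_{\rm new}\ge Z+x-r-o$. Summing over an interval gives (6). Since $\theta\le\varepsilon L(F)$ for every nonempty $F$, Lemma 2 yields
$$(\lambda-1-\varepsilon)\Lambda\le\sum_{i,t}o_i(t).\tag{9}$$

**Step 2: Average the benchmark.** Let $c_f(\tau)$ be the *expected* number of bits that the benchmark gives to $f$ in slot $\tau$. Write $\bar V_\tau(w)=\mathbb EV_\tau(w)$ for fixed $w$. The vectors $c(\tau)$ are deterministic, and $\langle w,c(\tau)\rangle\le\bar V_\tau(w)$ for all $w\ge0$.

Take $p'$ from Lemma 1 and put $x'=\lambda p'$. Then $0\le x'\le x$, and
$$\sum_{i,t}\big(x_i(t)-x'_i(t)\big)=\lambda\,\mathbb E\Lambda^*,\qquad\langle w,x'(t)\rangle\le\lambda\sum_\tau\Gamma(\tau-t)\bar V_\tau(w).\tag{10}$$
Taking $w=e_i$ gives $x'_i(t)\le\lambda s^*b/s\le b$. Hence $x'\le\hat x$.

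**Step 3: Bound the drift.** Define
$$\Phi(z)=\begin{cases}e^{\eta(z-\theta)}/\eta,&z\le\theta,\\ 1/\eta+z-\theta,&z>\theta.\end{cases}$$
This function is increasing and 1-Lipschitz. It is at most $e^{\eta(z-\theta)}/\eta$ everywhere, and its slope is at most $e^{-\eta\theta}$ for $z\le0$. Since $z\ge-b$,
$$\Phi(Z_{\rm new})+(z-\theta)^+=\Phi(z^+)\le\Phi(Z+x'-r)+(\hat x-x')+be^{-\eta\theta}.$$
For $u,v\ge0$, we have $e^{u-v}-1\le(e^u-1)+(e^{-v}-1)\le ue^u-ve^{-v}$. Since $\Phi(Z)=w/\eta$ and $x',r\le b$, it follows that
$$\Phi(Z+x'-r)-\Phi(Z)\le w\,(e^{\eta b}x'-e^{-\eta b}r).$$
Combining the two inequalities gives
$$\Phi(Z_{\rm new})-\Phi(Z)+o\le(x-x')+w\,(e^{\eta b}x'-e^{-\eta b}r)+be^{-\eta\theta}.\tag{11}$$

**Step 4: Account for fading.** The vector $\tilde w=w((t-W+1)^+)$ is determined by $H_0,\dots,H_{t-W}$. Each debt changes by at most $b$ per slot. Hence $\tilde w$ and $w(t)$ agree componentwise within a factor $e^{\eta b(W-1)}$.

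WSR values are monotone and positively homogeneous in the weights. For every $\tau$ that contributes to (10), item 3 of Assumption 1 gives
$$\mathbb E\bar V_\tau(w(t))\le e^{\eta b(W-1)}\mathbb E\bar V_\tau(\tilde w)\le\kappa e^{\eta b(W-1)}\mathbb EV_t(\tilde w)\le\kappa e^{2\eta b(W-1)}\mathbb EV_t(w(t)).$$
Use (10), the identity $2\eta bW=\varepsilon$ and Assumption 2. Then use the acceptance test of Algorithm 1. We obtain
$$e^{\eta b}\,\mathbb E\langle w(t),x'(t)\rangle\le e^{-\eta b}\gamma s\,\mathbb EV_t(w(t))\le e^{-\eta b}\,\mathbb E\langle w(t),r(t)\rangle+\xi.$$

Now sum (11) over users and slots and take expectations. The potential terms telescope to a nonnegative amount, because $Z(0)=0$. Therefore
$$\mathbb E\sum_{i,t}o_i(t)\le\lambda\,\mathbb E\Lambda^*+T(Kb\,e^{-\eta\theta}+\xi).$$
Finally, $\eta\theta=\varepsilon^2m/(2W)$. Applying (9) and removing the conditioning proves (7). ∎

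## Appendix D: Proof of Theorem 3

We first prove a lower bound for a finite game. We then encode the game in a conflict graph and realize that graph by RZF. Fix $s'$ with $s<s'<s^*$, and write $[M]=\{1,\dots,M\}$.

### 1) A game with hidden schedules

Choose positive integers $n,N,M$. For $D\in\mathcal D$, put $d_D=nD$ and $e_D=\lceil\beta nD\rceil$. Let $\bar e$ be the largest of all these numbers, and let $N'=N+\bar e$.

A *scenario* is a string $\sigma\in[M]^{N'}$. A *job* is a triple $(v,D,\chi)$, where $v\in[M]^a$ for some $0\le a<N$, $D\in\mathcal D$, and
$$\chi:\{\sigma:\sigma\text{ extends }v\}\to\{a,\dots,a+d_D-1\}.$$
The value $\chi(\sigma)$ is the round in which the benchmark will serve the job under scenario $\sigma$. The job set $U$ contains **all** such triples. For each scenario $\sigma$ and each $0\le c<N'$, define
$$S_{\sigma,c}=\{(v,D,\chi):\sigma\text{ extends }v,\ \chi(\sigma)=c\}.$$

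A scenario $\sigma^*$ is drawn uniformly. In round $a<N$, all jobs whose string $v$ is the length-$a$ prefix of $\sigma^*$ are released.

In each round $0\le t<N'$, a player knows the first $t$ symbols of $\sigma^*$. It chooses masses $z_t(\sigma,c)\ge0$ with total at most $s'$. A job $(v,D,\chi)$ released in round $a$ receives the service
$$\sum_{t=a}^{a+e_D-1}\ \sum_{\sigma\text{ extending }v}z_t(\sigma,\chi(\sigma)).$$
Let $Y_{\min}$ be the least service received by a released job.

**Lemma 4.** There are $n,N,M$ and $\delta_0>0$ such that every randomized player has $\mathbb EY_{\min}\le1-\delta_0$.

*Proof.* Let $\pi$ be optimal in Lemma 3. We first claim that, for every finitely supported $\nu:\mathbb Z\to\mathbb R_+$ and every integer $h$,
$$\sum_D\pi_D\sum_{h-e_D<a\le h}\ \min_{a\le c<a+d_D}\nu(c)\le\Big(1+\frac{s^*}{n}\Big)\sum_c\nu(c).\tag{12}$$

Suppose first that $\nu$ is the indicator of $\ell$ consecutive integers. If $\ell<n$, the left side is zero. Otherwise, the inner sum is at most
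$$\min\{e_D,(\ell-d_D+1)^+\}\le n\min\{\beta D,(\ell/n-D)^+\}+1.$$
By (8), the left side is then at most $\ell+s^*\le(1+s^*/n)\ell$.

For general $\nu$, split each level set $\{\nu>x\}$ into maximal intervals. A window contained in the level set lies in exactly one of them. Apply the interval case to each, and integrate over $x>0$. This proves (12).

Let $h(\sigma)$ be the length of the longest common prefix of $\sigma$ and $\sigma^*$. Call the mass $z_t(\sigma,c)$ *lucky* if $h(\sigma)>t$. Symbol $t+1$ is uniform given the player's information in round $t$. Hence the total lucky mass $X$ satisfies $\mathbb EX\le s'N'/M$.

Collect the remaining mass in
$$\nu_\sigma(c)=\sum_{t\ge h(\sigma)}z_t(\sigma,c).$$
Its total over $\sigma$ and $c$ is at most $s'N'$.

Fix an outcome of the game, a round $a<N$ and a deadline $D$. Every function $\chi$ occurs among the released jobs. So there is a released job for which $\chi(\sigma)$ minimizes $\nu_\sigma$ on $[a,a+d_D)$, for every $\sigma$ in its domain.

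Any mass that is not lucky and serves this job in round $t$ has $a\le h(\sigma)\le t<a+e_D$. Therefore
$$Y_{\min}\le\big(\text{lucky mass in rounds }[a,a+e_D)\big)+\sum_{\sigma:\ a\le h(\sigma)<a+e_D}\ \min_{a\le c<a+d_D}\nu_\sigma(c).$$
Multiply by $\pi_D$, sum over $a$ and $D$, and apply (12) to each $\nu_\sigma$ with $h=h(\sigma)$. This gives
$$s^*N\,Y_{\min}\le s^*\bar e\,X+(1+s^*/n)\,s'N'.$$
Consequently,
$$\mathbb EY_{\min}\le\frac{s'}{s^*}\Big(1+\frac{\bar e}N\Big)\Big(1+\frac{s^*}n+\frac{s^*\bar e}M\Big).$$
Choose $n$ large, and then $N$ and $M$ large. The right side becomes smaller than 1. ∎

### 2) Encoding the game in a graph

A *stable set* of a graph is a set of pairwise nonadjacent vertices. Let STAB be the convex hull of the indicator vectors of the stable sets. It is closed under decreasing coordinates toward zero.

List the sets $S_{\sigma,c}$ as $S_1,\dots,S_J$, keeping repetitions. They cover $U$, and $J\ge2$. For an integer $q$, create one user for each pair $(u,\varphi)\in U\times[q]^J$. Define the *blocks*
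$$Q_{j,l}=\{(u,\varphi):u\in S_j,\ \varphi_j=l\},\qquad j\in[J],\ l\in[q].$$
Two distinct users are adjacent exactly when no block contains both. In particular, every block is stable.

For a vector $x$ indexed by users, define $\tilde x_u=q^{1-J}\sum_\varphi x_{(u,\varphi)}$.

**Lemma 5.** For every $x\in\mathrm{STAB}$, there are $z_j\ge0$ such that
$$\tilde x\le\sum_jz_j\mathbf 1_{S_j},\qquad\sum_jz_j\le1+J^3|U|/q.$$

*Proof.* By convexity, assume $x=\mathbf 1_I$ for a nonempty stable set $I$. If $I$ lies in a block $Q_{j,l}$, take $z_j=1$ and all other masses zero.

Otherwise, fix a member of $I$. The at most $J$ blocks that contain it cover $I$. For each such block $Q$, choose a member of $I\setminus Q$. The at most $J$ blocks $Q'$ that contain this second member also cover $I$, and each differs from $Q$.

Two distinct blocks are either disjoint or fix two different coordinates of $\varphi$. Hence $|Q\cap Q'|\le|U|q^{J-2}$, and so $|I|\le J^2|U|q^{J-2}$.

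Every coordinate of $\tilde x$ is therefore at most $J^2|U|/q$. Take every $z_j$ equal to this number. ∎

### 3) Realizing a graph by RZF

**Lemma 6.** Fix a graph on $K$ vertices, $\alpha>0$ and $0<\zeta\le1/2$. There are a $K\times K$ channel matrix, a power $P$ and a number $r_0>0$ with the following properties. Scheduling a stable set gives each member a rate of at least $r_0$. For every $\mathcal B$,
$$r(\mathcal B)\le r_0\Big((1+\zeta)\mathbf 1_{I(\mathcal B)}+\frac\zeta K\mathbf 1\Big),\tag{13}$$
where $I(\mathcal B)$ is the set of members of $\mathcal B$ with no neighbor in $\mathcal B$. In particular, $\mathcal C\subseteq(1+2\zeta)r_0\,\mathrm{STAB}$.

*Proof.* Let $E$ be the adjacency matrix. The matrix $\Sigma=I+E/K$ is positive definite. Take $H=\Sigma^{1/2}$. Before normalization of the precoders, the matrix of gains from precoders to scheduled users is
$$\Sigma_{\mathcal B}(\Sigma_{\mathcal B}+\alpha I)^{-1}=I-\alpha(\Sigma_{\mathcal B}+\alpha I)^{-1},$$
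where $\Sigma_{\mathcal B}$ is the principal submatrix on $\mathcal B$.

If $i\in I(\mathcal B)$, then row and column $i$ of $\Sigma_{\mathcal B}$ vanish off the diagonal. User $i$ sees no interference, and $v_i=h_i^H$ has unit norm. Its SINR is $P/|\mathcal B|\in[P/K,P]$.

If $i\in\mathcal B\setminus I(\mathcal B)$, then the $i$-th coordinate vector is not an eigenvector of $\Sigma_{\mathcal B}$. It is therefore not an eigenvector of the symmetric matrix $(\Sigma_{\mathcal B}+\alpha I)^{-1}$. Row $i$ of the gain matrix thus has a nonzero off-diagonal entry, and the SINR of user $i$ stays bounded as $P\to\infty$.

There are finitely many sets $\mathcal B$. Put $r_0=B\log_2(1+P/K)$ and take $P$ large to obtain (13). The last assertion follows because $I(\mathcal B)$ is stable and $\mathbf 1/K\in\mathrm{STAB}$. ∎

### 4) Completing the proof

Take the game from Lemma 4. Choose $q$ and $\zeta\le1/2$ so that
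$$s(1+2\zeta)(1+J^3|U|/q)\le s'.$$
Realize the graph of Lemma 5 by Lemma 6. None of these choices depends on $m$.

Let a round consist of $qm$ slots. For a job $u=(v,D,\chi)$, give each user $(u,\varphi)$ the deadline $qmnD$, so that $n_0=qn$. When $u$ is released, each of these users receives one frame of size $mr_0$ at the start of the round. The peak rate is at most $2r_0$, which proves item 1. By symmetry, the total size $A$ does not depend on $\sigma^*$, and $A\le|U|q^Jmr_0$.

In round $c$, the benchmark takes the index $j$ of $S_{\sigma^*,c}$. It schedules each of $Q_{j,1},\dots,Q_{j,q}$ for $m$ slots. Every released frame is completed in round $\chi(\sigma^*)$, which lies in its window. This proves item 2.

Now consider any causal scheduler. Its observations through round $t$ depend only on the first $t$ symbols of $\sigma^*$. By Lemma 6, its total service in that round equals $qm\,s(1+2\zeta)r_0\,x_t$ for some $x_t\in\mathrm{STAB}$. Averaged over $\varphi$, the users of job $u$ therefore receive $s(1+2\zeta)(\tilde x_t)_u$ frame sizes of service.

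By Lemma 5, these averages are dominated by the service of a player with total mass at most $s'$ per round. Each frame's window lasts at most $e_D$ rounds. So the $q^J$ frames of some released job together receive at most $Y_{\min}\,q^Jmr_0$ bits within their windows. Lemma 4 gives
$$\mathbb E\Lambda\ge\delta_0\,q^Jmr_0\ge\frac{\delta_0}{|U|}\,A.$$
This proves item 3 with $\delta=\delta_0/|U|$. ∎

## Appendix E: Proof of Proposition 1

Put $\bar s=\lceil s\rceil$. Apply Lemma 6 with $\zeta=1/(4\bar s)$ to a star with $12\bar s$ leaves. For any integer $j\ge1$, let $m=4\bar sj$, and let the common deadline be $3m$.

The center receives a frame of size $mr_0$ in slot 0. Leaf $l$ receives a frame of size $2mr_0$ in slot $(l-1)j$. The benchmark serves the center for $m$ slots and all leaves together afterwards. It delivers every frame.

With bandwidth factor $s$, a user receives at most $2\bar sr_0$ bits per slot. In each of the first $3m$ slots, the most recently arrived leaf frame therefore has at least $3mr_0/2$ bits left. Under queue-length weights, serving that leaf alone gives a larger WSR than serving the center alone.

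Hence neither the exact solver nor the greedy solver, which starts from the best single user, schedules the center alone. By (13), the center receives at most $3m\,s\zeta r_0<mr_0$ bits in its window, and its frame is dropped. ∎

## References

[1] L. Zhang, A. Liu and K. Wang, "A hybrid reinforcement learning framework for hard latency constrained resource scheduling," arXiv:2504.03721.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[3] I-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," *IEEE INFOCOM*, 2009.

[4] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815.

[5] S. ElAzzouni, E. Ekici and N. Shroff, "Is deadline oblivious scheduling efficient for controlling real-time traffic in cellular downlink systems?" arXiv:2002.06474.

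[6] N. Villegas, A. Larrañaga-Zumeta, L. Diez, K. Koutlia, S. Lagén and R. Agüero, "Lyapunov-based PDU set-aware scheduling for XR traffic in 5G-Advanced networks," *IEEE GLOBECOM*, 2025.

[7] B. Zhao, Q. Sun, N. Li and C.-L. I, "Lyapunov-based completion-aware scheduling for PDU set-based real-time XR traffic," arXiv:2608.05537.

[8] C. Phillips, C. Stein, E. Torng and J. Wein, "Optimal time-critical scheduling via resource augmentation," *ACM STOC*, 1997.

[9] C. Chekuri and B. Moseley, "Online scheduling to minimize the maximum delay factor," arXiv:0807.1891.

[10] S. Anand, K. Bringmann, T. Friedrich, N. Garg and A. Kumar, "Minimizing maximum (weighted) flow-time on related and unrelated machines," *ICALP*, 2013.

[11] H. Jahanjou, R. Rajaraman and D. Stalfa, "Scheduling flows on a switch to optimize response times," arXiv:2005.09724.

[12] S. Im, J. Kulkarni and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, 2018.

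[13] S. Jäger, A. Lindermayr and B. Zondervan, "Nonclairvoyant polytope scheduling via monotone prices," arXiv:2612.44681.

[14] A. T. Z. Kasgari and W. Saad, "Model-free ultra reliable low latency communication (URLLC): A deep reinforcement learning framework," *IEEE ICC*, 2019.

[15] F. Yao, A. Demers and S. Shenker, "A scheduling model for reduced CPU energy," *IEEE FOCS*, 1995.

[16] M. A. Khojastepour and A. Sabharwal, "Delay-constrained scheduling: Power efficiency, filter design, and bounds," *IEEE INFOCOM*, 2004.

[17] S. Shakkottai and A. L. Stolyar, "Scheduling for multiple flows sharing a time-varying channel: The exponential rule," *Amer. Math. Soc. Transl. Ser. 2*, 2002.

[18] N. R. Devanur, K. Jain, B. Sivan and C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *J. ACM*, 2019.

[19] M. M. Halldórsson and M. Szegedy, "Lower bounds for on-line graph coloring," *Theoret. Comput. Sci.*, 1994.

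[20] P. Erdős, C. Ko and R. Rado, "Intersection theorems for systems of finite sets," *Quart. J. Math.*, 1961.
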